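\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ProbOOL}{\textup{\texttt{ProbOOL}}\xspace}
\newcommand{\StoProbOOL}{\textup{\texttt{StoProbOOL}}\xspace}
\newcommand{\SequOOL}{\textup{\texttt{SequOOL}}\xspace}
\newcommand{\StroquOOL}{\textup{\texttt{StroquOOL}}\xspace}
\newcommand{\DOO}{\texttt{DOO}\xspace}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

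\title{Optimal parameter-free optimization\\ with and without local smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of an unknown function from $n$ evaluations. For a function that is locally smooth around a maximizer and has near-optimality dimension $d$, Bartlett, Gabillon, and Valko obtained, without knowing any parameter, the regret $e^{-\Omega(n/\log n)}$ when $d=0$ and $O((\log^2 n/n)^{1/d})$ when $d>0$. We improve their theorem in three ways. First, we obtain these rates without the smoothness assumption and with $d$ replaced by a \emph{search dimension} that is never larger. For a maximum on a curved ridge in $D$ variables, the exponent $1/d$ grows from at most $2/(D-1)$ to $2$. Second, under the original assumption, the same algorithm reaches $O((\log n/n)^{1/d})$. Third, we prove that these rates are optimal for adaptive algorithms, logarithms included. Under the original assumption we also determine, up to a constant factor, the budget needed to meet any family of simultaneous depth guarantees. The smaller dimension carries over to noise of unknown range.
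\end{abstract}

\noindent\textbf{Keywords:} optimization, tree search, adaptation, lower bounds

\section{Introduction}

A learner wants to maximize a bounded measurable function $f:\cX\to\mathbb R$ and can afford $n$ evaluations. Its $t$-th evaluation, at a point $x_t$ of its choice, returns $f(x_t)+\xi_t$. We treat two kinds of feedback.
\begin{description}
\item[Deterministic feedback] All the $\xi_t$ vanish.
\item[Stochastic feedback] Given $x_t$ and the past, $\xi_t$ has mean zero, and $|\xi_t|\le b$ for an unknown $b$.
\end{description}
The learner then recommends a point $x(n)$. With $f^\star\triangleq\sup f$, we call $f^\star-f(x)$ the \emph{gap} of $x$. The simple regret $r_n$ is the gap of $x(n)$.

\paragraph{Prior work}
For deterministic feedback, \DOO \citep{munos} is given the smoothness of $f$. Its regret is $e^{-\Omega(n)}$ if the near-optimality dimension $d$ is zero and $O(n^{-1/d})$ otherwise, and both orders are minimax \citep{fiegel}. For unknown smoothness, the reference result is the bound of \citet{bgv} for \SequOOL, which improved on \texttt{SOO} \citep{munos}. \citet[Section~4]{fiegel} later remarked that changing the number of cells opened per depth removes the logarithm when $d=0$. Parallel copies of \DOO \citep{sen} lose a logarithmic factor in the budget and need upper bounds on the smoothness parameters. In the table, $\cF$ is the class of locally smooth functions used in this literature and $\cG$ is the larger class introduced here. The rates in the last two rows are optimal for adaptive algorithms.

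\begin{center}
\begin{tabular}{|llll|}
\hline
\textbf{algorithm}&\textbf{class}&$d=0$&$d>0$\\
\hline
\DOO (smoothness known)&$\cF$&$e^{-\Theta(n)}$&$n^{-1/d}$\\
\SequOOL&$\cF$&$e^{-\Omega(n/\log n)}$&$(\log^2n/n)^{1/d}$\\
variant of \citet{fiegel}&$\cF$&$e^{-\Theta(n)}$&\\
\hline
\ProbOOL&$\cF$&$e^{-\Theta(n)}$&$(\log n/n)^{1/d}$\\
\ProbOOL&$\cG\supset\cF$&$e^{-\Theta(n/\log n)}$&$(\log^2n/n)^{1/d}$\\
\hline
\end{tabular}
\end{center}

For stochastic feedback, \texttt{POO} \citep{grill}, \texttt{GPO} \citep{shang}, and \StroquOOL \citep{bgv} have regret $\widetilde O(n^{-1/(d+2)})$ on $\cF$, the last one without knowing $b$. For cumulative regret, adaptation is known to have a polynomial cost \citep{locatelli,hadiji}. Another way to lower $d$ is to learn the partition, when $f$ has suitable structure \citep{bull,sunkara}. Our cells are fixed in advance.

\paragraph{Existing tools} \textbf{Smoothness and counting.}
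The analyses on $\cF$ cut $\cX$ into finer and finer cells. They assume that \emph{every} point of the depth-$h$ cell containing a maximizer has gap at most $\nu\rho^h$, so that one representative is enough to recognize this cell. The difficulty is then the number of cells that compete with it at accuracy $\nu\rho^h$.

\paragraph{New challenges} \textbf{Bad points near the optimum, and the cost of adaptation.}
Under this assumption, $\rho$ is dictated by the worst point of the optimal cell. A discontinuity at the optimum leaves no valid $\rho$. A single steep direction makes all the other directions count towards $d$. Moreover, even on $\cF$, we know of no earlier result that says whether a parameter-free learner can match \DOO when $d>0$.

\paragraph{Main results} \textbf{A smaller dimension and matching bounds.}
\begin{itemize}
\item \ProbOOL attains the rates of \SequOOL on $\cG$, where only a fraction of the optimal cell has to be good and this fraction may vanish with the depth (Theorem~\ref{th:G}). The gain can be polynomial on functions that earlier theorems already cover. On the wrapped-sine benchmark, the guaranteed exponent of $1/n$ rises from less than $0.31$ to more than $2.45$ (Section~\ref{s:examples}).
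\item On $\cF$, the same algorithm saves a logarithm (Theorem~\ref{th:F}). We claim this as new only for $d>0$.
\item No adaptive algorithm improves these orders (Theorem~\ref{th:lower}). On $\cF$, the budget required by a family of guarantees is, up to a constant, the area under their envelope (Theorem~\ref{th:area}).
\item With noise of unknown range, \StoProbOOL has regret $\widetilde O(n^{-1/(d+2)})$ with the smaller dimension. It keeps the optimal deterministic orders when $b=0$ (Theorem~\ref{th:noise}).
\end{itemize}

\paragraph{Algorithmic contributions and origin of the ideas} \textbf{Trading cells for probes.}
Asking for a higher value leaves fewer competing cells, but more random points are then needed to find that value in the optimal cell. \ProbOOL serves all these trade-offs at once by drawing about $1/i$ as many points below the cell of rank $i$ as below the best cell.

The depth-by-depth search and its rank argument are those of \SequOOL. The Zipf law over ranks comes from \StroquOOL, where it governs repeated evaluations of one point. Random points inside cells are used by \citet{shi} and \citet{vroom}, and measuring difficulty by the mass of near-optimal points is standard for infinitely many arms \citep{berry}. Our contributions are the search dimension, the allocation, and the lower bounds. For $d>0$, these bounds perturb one function in many disjoint places, in the spirit of \citet{carpentier}. For $d=0$, the logarithm has the same source as in noisy computation \citep{feige}: a long chain of decisions must all be right.

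\section{Partition, assumption, and search dimension}\label{s:setting}

\paragraph{Partitioning}
The only cell of depth $0$ is $\cX$. Each cell of depth $h$ is split into at most $K$ children of depth $h+1$, where $K\ge2$. A \emph{branch} is a sequence $v_0=\cX,v_1,v_2,\dots$ in which $v_{h+1}$ is a child of $v_h$. Each cell $v$ carries a probability measure $\mu_v$, typically the uniform one. To \emph{probe} $v$ is to evaluate $f$ at a fresh draw from $\mu_v$. Let
\[
\cN_h(\eps)\triangleq\#\Big\{v\text{ of depth }h:\ \sup_v f\ge f^\star-\eps\Big\},\qquad
\kappa_v(\eps)\triangleq\mu_v\{x:\ f(x)\ge f^\star-\eps\}.
\]
Throughout, $\nu>0$, $\rho\in(0,1)$, $C\ge1$, and $d\ge0$. We write $\eps_h\triangleq\nu\rho^h$ and $\beta\triangleq\rho^{-d}$. The following is the assumption of \citet{grill} and \citet{bgv}.

\begin{assumption}\label{as:smooth}
There is a maximizer such that, for all $h\ge0$, every point of its cell of depth $h$ has gap at most $\nu\rho^h$.
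\end{assumption}

The class $\cF(\nu,\rho,C,d)$ consists of the functions that satisfy Assumption~\ref{as:smooth} and have $\cN_h(3\nu\rho^h)\le C\rho^{-dh}$ for all $h$. The least such $d$ is the near-optimality dimension. Our definition does not use Assumption~\ref{as:smooth}.

\begin{definition}\label{def:G}
A function $f$ belongs to $\cG(\nu,\rho,C,d)$ if $f\ge f^\star-\nu$ and some branch $(v_h)$ satisfies
\[
\frac{\cN_h(3\nu\rho^h)}{\kappa_{v_{h+1}}(\nu\rho^{h+1})}\le C\rho^{-dh}\qquad\text{for all }h\ge0.
\]
We then call $d$ a \textbf{search dimension} of $f$.
\end{definition}

Assumption~\ref{as:smooth} makes the denominator equal to one, so
\[
\cF(\nu,\rho,C,d)\subset\cG(\nu,\rho,C,d).
\]
Definition~\ref{def:G} also admits values of $\rho$ that Assumption~\ref{as:smooth} forbids, and these can give a smaller $d$. Our algorithms use none of $(\nu,\rho,C,d)$, so their bounds hold for every valid choice. Once a branch is fixed, we abbreviate $N_h\triangleq\cN_h(3\eps_h)\ge1$ and $\kappa_h\triangleq\kappa_{v_h}(\eps_h)$.

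\begin{remark}\label{rem:neighbors}
The proofs of our upper bounds never use that a child is contained in its parent or that it has only one parent. For the dyadic cubes of $[0,1]^D$, we may therefore count as children of a cube all the next-depth subcubes of itself and of the cubes touching it. We call this the \emph{neighbor hierarchy}. It has $K=6^D$ and the same numbers $\cN_h$.
\end{remark}

\paragraph{Regular partitions}
The lower bounds hold on any \emph{regular} partition. This means that each cell is split into exactly $K$ children, that distinct points are eventually separated, and that $\mu_v$ gives equal mass to the descendants of $v$ at any given depth. The $K$-adic partition of $[0,1)$ is an example.

Finally, $\log$ is the natural logarithm and $L\triangleq\log(en)$. We count evaluations, whereas \citet{bgv} count openings of up to $K$ evaluations each.

\section{Adaptive deterministic optimization and optimal rates}

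\subsection{The \ProbOOL algorithm}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{.88\textwidth}
\textbf{Parameters:} $n$, the cells $v$, the measures $\mu_v$

\smallskip
\textbf{For} $h=0,1,\dots,n$

\quad Rank the probed cells of depth $h$ by the largest value that their probes returned,

\quad best first, with ties broken arbitrarily. At depth $0$, the root has rank $1$.

\quad For each $i$, probe $T_h(i)$ times every child of the cell of rank $i$.

\smallskip
\textbf{Output} the evaluated point with the largest observed value.
\end{minipage}}
\caption{The \ProbOOL algorithm}\label{fig:algo}
\end{figure}

The search in Figure~\ref{fig:algo} is driven by a \emph{schedule}, that is, by integers $T_h(i)\ge0$ that are nonincreasing in $i$. Let
\[
B\triangleq\frac n{32K},\qquad
\pi_h\triangleq\frac L{(L+h)(L+h+1)},\qquad
\psi(x)\triangleq x\min\{\log^2(ex),L\}.
\]
\ProbOOL uses $T=T^1+T^2+T^3+T^4$, where
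\begin{align*}
T^1_h(i)&\triangleq\lceil2L\rceil\,\#\{j\ge1:\ (h+1)L\,\psi(i)\psi(j)\le B\},&
T^2_h(i)&\triangleq\lfloor B\pi_h/(iL)\rfloor,\\
T^3_h(i)&\triangleq\ind\{(h+1)\psi(i)\le B\},&
T^4_h(i)&\triangleq\ind\{i\le B\pi_h\}.
\end{align*}
The first row serves $\cG$ and the second serves $\cF$. The left column serves $d=0$ and the right one serves $d>0$. The term $T^3$ is essentially the larger of the schedules of \citet{bgv} and \citet{fiegel}.

The budget is respected. Only indices $i,j\le n$ contribute, and
\[
\sum_{h\ge0}\pi_h=1,\qquad \sum_{i\le n}\frac1i\le L,\qquad
\sum_{i\le n}\frac1{\psi(i)}\le\sum_{i\ge1}\frac1{i\log^2(ei)}+1\le3.
\]
Since $\lceil2L\rceil\le3L$, the number of evaluations is at most $K(27B+B+3B+B)=n$.

\subsection{Analysis of \ProbOOL}

Appendix~\ref{app:upper} proves the statements of this subsection. The first one allows errors in the evaluations, which we need in Section~\ref{s:noise}.

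\begin{lemma}\label{lem:track}
Fix a schedule, a function $f\ge f^\star-\nu$, a branch, and an integer $H\in[0,n]$. There is an event, determined by the draws from the measures $\mu_v$, of probability at least
\[
1-\sum_{h<H}(1-\kappa_{h+1})^{T_h(N_h)}\qquad(\text{with }0^0=1),
\]
on which the following holds for every $\eta\ge0$. If all observed values are within $\eta$ of the true ones, then $r_n\le\eps_H+3\eta$.
\end{lemma}

The search thus passes depth $h$ when the cell of rank $N_h$ is granted somewhat more than $1/\kappa_{h+1}$ probes per child. Under a Zipf law, this depends only on the ratio in Definition~\ref{def:G}. For $d>0$, let $a\triangleq2+1/\log\beta$.

\begin{theorem}[Without local smoothness]\label{th:G}
Let $f\in\cG(\nu,\rho,C,d)$ and let the feedback be deterministic. The regret of \ProbOOL satisfies the following.
\begin{itemize}
\item If $d=0$, then with probability at least $1-1/n$,
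\[
r_n\le\nu\rho^{\left\lfloor n/(64KC\log^4(2eC)\,L)\right\rfloor}.
\]
\item If $d>0$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
r_n\le\nu\left(\frac{64a^3KC\,L^2\log(e/\delta)}n\right)^{1/d}.
\]
\end{itemize}
\end{theorem}

Integrating the second bound over $\delta$ gives $\mathbb E\,r_n=O((\log^2n/n)^{1/d})$.

\begin{theorem}[With local smoothness]\label{th:F}
Let $f\in\cF(\nu,\rho,C,d)$ and let the feedback be deterministic. With probability one, the regret of \ProbOOL satisfies
\[
r_n\le\nu\rho^{\lfloor n/(32K\psi(C))\rfloor}\quad\text{if }d=0,\qquad\qquad
r_n\le\nu\left(\frac{32a^2KC\,L}n\right)^{1/d}\quad\text{if }d>0.
\]
\end{theorem}

\subsection{Lower bounds}

In this subsection the partition is regular and the feedback is deterministic. An algorithm may be randomized, may evaluate arbitrary points, and may recommend a point that it has not evaluated. The proofs are in Appendices~\ref{app:area}--\ref{app:zero}.

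\begin{theorem}\label{th:lower}
For every $\rho_0\in(0,1)$, there is $C_1=C_1(K,\rho_0)$ with the following property. Fix $\nu>0$, $C\ge C_1$, $d_0>0$, and a neighborhood $\mathcal U$ of $(\rho_0,d_0)$. There is $c>0$ such that, for all large $n$ and every algorithm with budget $n$, each of the following inequalities holds with probability at least $1/2$ for some function $f$ of the indicated kind.
\begin{enumerate}
\item[(a)] $r_n\ge c\,(\log n/n)^{1/d}$, with $(\rho,d)\in\mathcal U$ and $f\in\cF(\nu,\rho,C,d)$, provided that $\rho_0^{-d_0}<K$.
\item[(b)] $r_n\ge c\,(\log^2n/n)^{1/d}$, with $(\rho,d)\in\mathcal U$ and $f\in\cG(\nu,\rho,C,d)$.
\item[(c)] $r_n\ge e^{-n/(c\log n)}$, with $f\in\cG(\nu,\rho_0,C,0)$.
\end{enumerate}
\end{theorem}

The proviso in (a) only excludes the case where the bound on $\cN_h$ is vacuous. Part (c) applies even to algorithms that know all the parameters.

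Part (a) comes from a more complete description of adaptation on $\cF$. A \emph{demand} is a triple $(C,\beta,H)$ with $C\ge2K^2$, $1\le\beta<K$, and $H$ a positive integer. An algorithm \emph{meets} it if $\Prob(r_n\le\nu\rho^H)\ge1/2$ for all $(\nu,\rho,d)$ with $\rho^{-d}=\beta$ and all $f\in\cF(\nu,\rho,C,d)$. For a nonempty set $\cS$ of demands, define its envelope and its area by
\[
W_h\triangleq\max\big\{\min(K^h,\lfloor C\beta^h\rfloor):\ (C,\beta,H)\in\cS,\ h<H\big\},\qquad
A(\cS)\triangleq\sum_{h\ge0}W_h,
\]
where $\max\emptyset=0$.

\begin{theorem}[Area law]\label{th:area}
The least budget $n(\cS)$ with which one algorithm can meet all the demands of $\cS$ satisfies
\[
\frac{A(\cS)}{16K^2}-2\le n(\cS)\le K\,A(\cS).
\]
The upper bound is attained by the schedule $T_h(i)=\ind\{i\le W_h\}$.
\end{theorem}

\begin{corollary}\label{cor:kraft}
Let $s(C)>0$ for each integer $C\ge2K^2$. Suppose that, for each such $C$, an algorithm meets the demand $(C,1,\lfloor s(C)n\rfloor)$ at all large budgets $n$. Then $\sum_Cs(C)\le16K^2$.
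\end{corollary}

\subsection{Discussion for the deterministic feedback}

\paragraph{Comparison with \SequOOL}
Theorem~\ref{th:G} cannot be obtained by a better analysis of \SequOOL, because it fails for every deterministic algorithm when the $\mu_v$ have no atoms. Indeed, take $f\in\cG(\nu,\rho,C,d)$ and answer $f^\star-\nu$ to every query. Then lower $f$ to this value at the queried points and at the recommendation. The new function has the same supremum and lies in the same class, and the regret on it is $\nu$. On $\cF$, in contrast, Theorem~\ref{th:area} shows that \SequOOL with suitable widths meets the demands that any other algorithm meets, at a constant factor in the budget.

\paragraph{Comparison with \DOO}
For $d>0$, not knowing the smoothness costs a factor of exactly $\Theta(\log n)$ in the budget. For $d=0$, the cost appears in the dependence on $C$. The depth reached by \DOO is of order $n/C$. Corollary~\ref{cor:kraft} rules out even $n/(C\log C)$ for an adaptive algorithm, while Theorem~\ref{th:F} gives $n/(C\log^2(eC))$.

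\paragraph{Why a neighborhood is needed}
On $\cF$, the logarithm can be avoided for any prescribed sequence $\beta_1,\beta_2,\ldots>1$, such as the rational powers of $K$. Put $B_k=2^{-k}B$ and $H_k=\lfloor\log_{\beta_k}B_k\rfloor$, and add
\[
\textstyle\sum_k\ind\{h\le H_k,\ i\le B_k/(H_k-h+1)^2\}
\]
to the schedule, at a cost of at most $2KB$ evaluations. We have $B_k/(H_k-h+1)^2\ge C\beta_k^h$ as soon as $H_k-h$ exceeds a constant depending on $C$ and $\beta_k$. Lemma~\ref{lem:track} then gives $r_n=O(n^{-1/d})$ whenever $\rho^{-d}$ is in the sequence. By Theorem~\ref{th:lower}(a), no such bound holds uniformly on an open set of parameters.

\section{Noisy optimization without local smoothness}\label{s:noise}

\subsection{The \StoProbOOL algorithm}

Since $b$ is unknown, we try every dyadic number of repetitions and cross-validate the results, as \citet{bgv} do. Let $P\triangleq\lfloor\log_2n\rfloor+1$ and $q\triangleq\lfloor n/(3P)\rfloor$, and assume $q\ge1$. Set $n_1\triangleq\lfloor n/3\rfloor$ and $n_m\triangleq\lfloor q/m\rfloor$ for $m\ge2$.

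\begin{center}
\fbox{\begin{minipage}{.88\textwidth}
\textbf{Exploration.} For each $m\in\{1,2,4,\dots\}$ with $m\le q$, run \ProbOOL with budget $n_m$. Answer each of its queries by the average of $m$ evaluations at the queried point.

\smallskip
\textbf{Cross-validation.} Evaluate the output of each run $q$ more times.

\smallskip
\textbf{Output} the candidate whose $q$ new evaluations have the largest average.
\end{minipage}}
\end{center}

There are at most $P$ runs, so at most $n/3+2Pq\le n$ evaluations are used.

\subsection{Analysis of \StoProbOOL}

Let $R(n)$ be any of the bounds of Theorems~\ref{th:G} and~\ref{th:F} that applies to $f$, and let $p(n)$ be its stated failure probability. The next two statements are proved in Appendix~\ref{app:noise}.

\begin{theorem}\label{th:noise}
For every power of two $m\le q$ and every $\delta\in(0,1)$, with probability at least $1-\delta-p(n_m)$, the regret of \StoProbOOL satisfies
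\[
r_n\le R(n_m)+5b\min\Big\{1,\sqrt{2\log(2n/\delta)/m}\Big\}.
\]
In particular, $m=1$ gives the low-noise bound $R(\lfloor n/3\rfloor)+5b$.
\end{theorem}

\begin{corollary}[High noise]\label{cor:noise}
Fix $b>0$ and $\delta\in(0,1)$. For all large $n$, with probability at least $1-\delta$,
\[
r_n=O\big((\log^kn/n)^{1/(d+2)}\big),
\]
where $k=4$ on $\cG(\nu,\rho,C,d)$ and $k=3$ on $\cF(\nu,\rho,C,d)$.
\end{corollary}

\subsection{Discussion for the stochastic feedback}

\paragraph{Low noise}
When $b=0$, the bounds for \StroquOOL on $\cF$ are $e^{-\Omega(n/\log^2n)}$ and $O((\log^3n/n)^{1/d})$. Theorem~\ref{th:noise} removes two logarithms from each and reaches the optimal orders. Being prepared for noise therefore costs only a constant factor when there is none.

\paragraph{High noise}
Here the improvement is in the exponent, which involves the search dimension. We do not claim that the powers $k$ are optimal. On $\cF$, \texttt{POO} has $k=2$ when it is given $b$ and upper bounds on $\nu$ and $\rho$.

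\section{Examples}\label{s:examples}

We compare the two dimensions for dyadic cells and uniform $\mu_v$. The computations are in Appendix~\ref{app:examples}.

\paragraph{Ridges, constraints, and corners}
The first family allows a different order of growth in each direction, in unknown curved coordinates. The function has to be well behaved in only one orthant of these coordinates.

\begin{proposition}\label{prop:ridge}
Let $x^\star$ be interior to $[0,1]^D$. Let $\Phi$ be a bi-Lipschitz map from a neighborhood $V\subset[0,1]^D$ of $x^\star$ onto a neighborhood of $\Phi(x^\star)=0$ in $\mathbb R^D$. Put $\Psi(x)=\sum_i|\Phi_i(x)|^{\alpha_i}$ with $\alpha_i>0$. Suppose that $f$ is bounded and that, for some $c_1,c_2>0$, its gap is
\begin{itemize}
\item at least $c_1$ outside $V$ and at least $c_1\Psi$ on $V$;
\item at most $c_2\Psi$ on $\{x\in V:\ \Phi(x)\in[0,\infty)^D\}$.
\end{itemize}
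Then, in the neighbor hierarchy, $f$ has search dimension
\[
d=\min_t\sum_{i=1}^D|t-1/\alpha_i|.
\]
If $f\in\cF(\nu,\rho,C,d')$ for some parameters, then $d'\ge\sum_i(\max_j1/\alpha_j-1/\alpha_i)$.
\end{proposition}

The search dimension measures the deviations of the $1/\alpha_i$ from their median, and the near-optimality dimension measures them from their maximum. The exponents $(1,2,\dots,2)$, with $D\ge2$, describe a nondegenerate maximum on a kink or on one active constraint. There we obtain $\widetilde O(n^{-2})$ without noise and $\widetilde O(n^{-2/5})$ with noise. The bounds of \citet{bgv} give at best $\widetilde O(n^{-2/(D-1)})$ and $\widetilde O(n^{-2/(D+3)})$. The constants depend on $D$ in both cases.

The exponents $(1,\dots,1)$ cover a linear objective whose unique maximum is a simple vertex of an unknown polytope, with a constant penalty value outside the polytope. Assumption~\ref{as:smooth} fails for a vertex in general position, yet $d=0$ and our regret is $e^{-\Omega(n/\log n)}$.

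\paragraph{The wrapped sine}
The benchmark for $d>0$ in \citet{bgv}, taken from \citet{grill}, is the following function on $[0,1]$. With $u=2|x-\frac12|$, $\sigma(u)=\frac12(1+\sin(\pi\log_2u))$, $\alpha=-\log0.8$, and $\alpha'=-\log0.3$,
\[
S(x)=-(1-\sigma(u))\,u^{\alpha}-\sigma(u)\,u^{\alpha'},\qquad S(\tfrac12)=0.
\]

\begin{proposition}\label{prop:sine}
For the binary partition, $S$ has search dimension $d_S=\frac12(1-\alpha/\alpha')<0.408$. If $S\in\cF(\nu,\rho,C,d')$, then $d'\ge1/\alpha-1/\alpha'-d_S>3.24$.
\end{proposition}

\appendix

\section{Regret analysis of \ProbOOL}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Draw in advance an independent sequence of points from each $\mu_v$, to be used in order when $v$ is probed. Consider the event that, for every $h<H$, one of the first $T_h(N_h)$ points of $v_{h+1}$ has gap at most $\eps_{h+1}$. A union bound gives the stated probability. We work on this event.

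Let $H'$ be the smaller of $H$ and the first depth $h$ with $\eps_h<\eta$, so that $\eps_{H'}\le\eps_H+\eta$. If $H'=0$, then $r_n\le\nu=\eps_{H'}$ and we are done. Otherwise, we show by induction that $v_h$ has rank at most $N_h$ for all $h<H'$.

This is clear for the root. If it holds at a depth $h<H'$, then $v_{h+1}$ is probed at least $T_h(N_h)$ times, since $T_h$ is nonincreasing. One of these probes has gap at most $\eps_{h+1}$ and returns at least $f^\star-\eps_{h+1}-\eta$. Every cell ranked at or above $v_{h+1}$ therefore contains a point of gap at most $\eps_{h+1}+2\eta$. If $h+1<H'$, this is at most $3\eps_{h+1}$, so there are at most $N_{h+1}$ such cells. This completes the induction.

The step $h=H'-1$ shows that a point of gap at most $\eps_{H'}$ is evaluated. Hence $r_n\le\eps_{H'}+2\eta\le\eps_H+3\eta$.
\end{proof}

For $d>0$, we use the following fact. If $\beta^h\le n$, then $L+h+1\le aL$, and therefore
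\begin{equation}\label{eq:pi}
\pi_h\ge1/(a^2L).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:G}]
We apply Lemma~\ref{lem:track} with $\eta=0$ to the branch of Definition~\ref{def:G}, and use $(1-\kappa)^T\le e^{-\kappa T}$.

\emph{Case $d=0$.} Let $H=\lfloor B/(2CL\log^4(2eC))\rfloor$ and $h<H$. For $j\le\lceil1/\kappa_{h+1}\rceil$ we have $N_hj\le2N_h/\kappa_{h+1}\le2C$. Thus $\psi(N_h)\psi(j)\le2C\log^4(2eC)$, and $j$ is counted in $T^1_h(N_h)$. It follows that $\kappa_{h+1}T_h(N_h)\ge2L$. The failure probability is at most $He^{-2L}\le1/n$.

\emph{Case $d>0$.} Let $u=\log(e/\delta)\ge1$ and $M=B/(2a^3CL^2u)\le n$. Let $H$ be the least nonnegative integer with $\beta^H\ge M$. For $h<H$, put $s=H-1-h$, so that $\beta^h\le M\beta^{-s}$. By \eqref{eq:pi} and Definition~\ref{def:G},
\[
\frac{B\pi_h}{N_hL}\ge\frac B{a^2L^2C\beta^h\kappa_{h+1}}\ge\frac{2au\beta^s}{\kappa_{h+1}}\ge1.
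\]
In particular, the schedule is nonzero at each depth $h<H$, so $H\le n$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and $a\log\beta\ge1$,
\[
\kappa_{h+1}T^2_h(N_h)\ge au\beta^s\ge au(1+s\log\beta)\ge u+s.
\]
The failure probability is at most $\sum_{s\ge0}e^{-u-s}=\delta/(e-1)\le\delta$. Finally, $\eps_H=\nu\beta^{-H/d}\le\nu M^{-1/d}$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:F}]
Along the branch of the maximizer, $\kappa_h=1$. The event of Lemma~\ref{lem:track} thus has probability one if $T_h(N_h)\ge1$ for all $h<H$, a condition that also forces $H\le n$.

If $d=0$, then $N_h\le C$, and $T^3_h(N_h)=1$ for all $h<H=\lfloor B/\psi(C)\rfloor$.

If $d>0$, let $M=B/(a^2CL)$ and let $H$ be the least nonnegative integer with $\beta^H\ge M$. For $h<H$, \eqref{eq:pi} gives $N_h\le CM\le B\pi_h$, so $T^4_h(N_h)=1$. Again $\eps_H\le\nu M^{-1/d}$.
\end{proof}

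\section{Proof of the area law and of Theorem~\ref{th:lower}(a)}\label{app:area}

Let $x\wedge z$ be the largest depth at which $x$ and $z$ share a cell, with $z\wedge z=\infty$ and $\eps_\infty=0$. We count cells with two observations. Every cell counted in $N_h$ contains a point of gap at most $4\eps_h$. For real $t\ge0$, the set $\{x:\ x\wedge z\ge h-t\}$ meets at most $K^t$ cells of depth $h$.

\begin{lemma}\label{lem:needle}
Let $g$ be a function, and consider $m$ disjoint cells, called needles. For each needle $w$, let $f_w$ agree with $g$ outside $w$. For every algorithm with budget $n$, there is a needle $w$ such that, on $f_w$, the recommendation lies in $w$ with probability at most $(n+1)/m$.
\end{lemma}

\begin{proof}
On $g$, the queries and the recommendation touch at most $n+1$ needles. Some needle $w$ is thus touched with probability at most $(n+1)/m$. When it is not touched, the run on $f_w$ with the same internal randomness is identical.
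\end{proof}

The next lemma rests on the fact that one peak belongs to many classes, and each of them allows needles at a different distance from it.

\begin{lemma}\label{lem:area}
Fix $0<\tau\le\bar\rho<1$ and $\lambda>0$. Let $\ell=\log(4/(1-\bar\rho))/\log(1/\bar\rho)$ and $C_0=2K^{\ell+1}$. Attach to each demand $(C,\beta,H)$ the parameters
\[
k(h)=1+\log_K\frac{C\beta^h}{C_0},\qquad
\rho=\tau^{1-\log_K\beta},\qquad
\nu=\frac{\lambda\tau^{-k(0)}}{1-\bar\rho},\qquad
d=\frac{\log\beta}{\log(1/\rho)}.
\]
Let $\cS$ be a finite set of demands, all with $C\ge C_0$ and $\rho\le\bar\rho$. Suppose that an algorithm with budget $n$ has $\Prob(r_n\le\nu\rho^H)\ge1/2$ on the class $\cF(\nu,\rho,C,d)$ attached to each of them. Then $A(\cS)\le1+8C_0(n+1)$.
\end{lemma}

\begin{proof}
Fix a point $z$ and let $g(x)=-\lambda\tau^{x\wedge z}$. For each $h\ge1$ with $W_h>0$, choose a demand with $H>h$ that attains $W_h$, and use its parameters. They satisfy
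\[
(1-\bar\rho)\eps_i=\lambda\tau^{i-k(i)}\qquad\text{for all }i\ge0.
\]
Moreover, $k(i)\ge1$ and $i-k(i)$ is increasing. Put $j(h)=\max\{0,\lceil h-k(h)\rceil\}<h$. Let $w$ be a cell of depth $h$ inside $\{x:\ x\wedge z=j(h)\}$. Pick $z_w\in w$, and set $f_w(x)=\eps_h-\eps_{x\wedge z_w}$ on $w$ and $f_w=g$ elsewhere. The unique maximizer is $z_w$. Every point outside $w$ has gap at least $\eps_h>\eps_H$.

\emph{Assumption~\ref{as:smooth} holds.} Let $x$ be in the cell of depth $i$ containing $z_w$. If $x\in w$, its gap is $\eps_{x\wedge z_w}\le\eps_i$. Otherwise $i<h$ and $x\wedge z\ge\min\{i,j(h)\}\ge i-k(i)$. Its gap is then at most $\eps_h+(1-\bar\rho)\eps_i\le\eps_i$.

\emph{The bound on $N_i$ holds.} Let $x$ have gap at most $4\eps_i$. If $x\notin w$, then $\lambda\tau^{x\wedge z}\le4\eps_i$, so $x\wedge z\ge i-k(i)-\ell$. If $x\in w$, then $x\wedge z_w\ge i-\ell$. Hence
\[
N_i\le K^{k(i)+\ell}+K^\ell\le2K^{k(i)+\ell}=C\beta^i,
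\]
and $f_w\in\cF(\nu,\rho,C,d)$.

\emph{There are many disjoint needles.} Depth $h$ provides $(1-1/K)K^{h-j(h)}$ cells $w$. Among the depths with a common value of $j(h)$, keep only the largest. The cells that remain are disjoint. By summing a geometric series, their number $m$ satisfies
\[
m\ge\Big(1-\frac1K\Big)^2\sum_{h\ge1:\,W_h>0}K^{h-j(h)}\ge\frac{A(\cS)-1}{4C_0}.
\]
The last step uses $W_0=1$ and $K^{h-j(h)}=\min\{K^h,K^{\lfloor k(h)\rfloor}\}\ge W_h/C_0$. On each $f_w$, the algorithm recommends a point of $w$ with probability at least $1/2$. Lemma~\ref{lem:needle} therefore gives $m\le2(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:area}]
The schedule $\ind\{i\le W_h\}$ uses at most $KA(\cS)$ evaluations. For a function covered by a demand of $\cS$, we have $N_h\le W_h$ and $\kappa_{h+1}=1$ for all $h<H$. Lemma~\ref{lem:track} shows that the demand is met.

For the lower bound we may assume that $\cS$ is finite, because $A(\cS)$ is the supremum of the areas of its finite subsets. Take $\bar\rho=1/5$, which gives $\ell=1$ and $C_0=2K^2$. Take $\lambda=1$ and $\tau$ so small that all the attached values of $\rho$ are at most $1/5$. Lemma~\ref{lem:area} yields $A(\cS)\le1+16K^2(n+1)$.
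\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kraft}]
Consider the demands with $C\le\bar C$. The largest element of a set of positive integers is at least its cardinality, so $W_h\ge\#\{C\le\bar C:\ h<\lfloor s(C)n\rfloor\}$ whenever $K^h\ge\bar C$. The area is thus at least $n\sum_{C\le\bar C}s(C)-O(1)$. Apply Theorem~\ref{th:area}, let $n\to\infty$, and then let $\bar C\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $\beta_0=\rho_0^{-d_0}\in(1,K)$, $\bar\rho=\rho_0$, and $\tau=\rho_0^{1/(1-\log_K\beta_0)}$. We require $C\ge\max\{C_0,2K^2\}$. Choose $\beta_1\in(1,\beta_0)$ so close to $\beta_0$ that the pair $(\rho,d)$ attached to each $\beta\in[\beta_1,\beta_0]$ lies in $\mathcal U$. These pairs have $\rho\le\rho_0$. Since $k(0)$ does not depend on $\beta$, one choice of $\lambda$ makes every attached $\nu$ equal to the prescribed value.

For large $M$, let $\cS$ consist of the demands $(C,M^{1/H},H)$ over the integers $H\in[\log_{\beta_0}M,\log_{\beta_1}M]$. Each of them gives $W_{H-1}\ge M/K$. Hence $A(\cS)\ge c'M\log M$ for a constant $c'>0$. Take $M$ to be a large enough constant times $n/\log n$. Then the conclusion of Lemma~\ref{lem:area} fails. So, for some function in one of the attached classes, $r_n>\nu\rho^H=\nu M^{-1/d}$ with probability more than $1/2$. As $d$ stays in a compact subset of $(0,\infty)$, the claim follows.
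\end{proof}

\section{Proof of Theorem~\ref{th:lower}(b)}\label{app:logsq}

We build plateaus of decreasing heights. Around the $i$-th one, we hide about $M/i$ needles at each of about $\log M$ depths. The depths give one logarithm and the sum over $i$ gives the other.

\paragraph{Constants}
Let $\tau=\rho_0$, $\beta_0=\rho_0^{-d_0}$, and $\ell=2\log8/\log(1/\tau)$. We require $C\ge8K^\ell$. Choose $\zeta\in(0,1/4]$ so small that $K^{4\zeta}\le\beta_0^{1-2\zeta}$ and that $(\rho,d)\in\mathcal U$ whenever
\begin{equation}\label{eq:box}
\tau\le\rho\le\tau^{1-2\zeta}\qquad\text{and}\qquad\beta_0^{1-2\zeta}\le\beta\le\beta_0.
\end{equation}
In this range, $\rho^\ell\le1/8$. For a large integer $h_0$, put
\[
M=\beta_0^{h_0},\qquad s=\lfloor\zeta h_0\rfloor,\qquad
I=\big\lfloor\min\{K^s,\tau^{-s}/8\}\big\rfloor\le M,\qquad
\gamma=\tfrac\nu2\tau^{h_0+s}.
\]

\paragraph{The base function}
Fix a point $z$, and let $U$ be its cell of depth $h_0$. Pick $z_1,\dots,z_I\in U$ in distinct cells of depth $h_0+s$. The plateau $Q_i$ is the cell of depth $h_0+2s$ containing $z_i$. Set
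\[
g=-i\gamma\ \text{ on }Q_i,\qquad
g(x)=-\tfrac\nu2\tau^{\min\{x\wedge z,\,h_0\}}\ \text{ off the plateaus}.
\]
Off the plateaus, $g\le-\frac\nu2\tau^{h_0}\le-8I\gamma$.

\paragraph{The needles}
For $i\le I$ and $h_0+s\le h<h_0+2s$, define $\rho$ and $\beta$ by $\rho^h=i\tau^{h_0+s}$ and $\beta^h=M$. Then $\eps_h=2i\gamma$. Condition \eqref{eq:box} holds because $\tau^h\le\rho^h\le\tau^{h_0}$ and $1-2\zeta\le h_0/h\le1$.

Let $l=\lfloor\log_K(M/i)\rfloor$. The needles of the pair $(i,h)$ are the cells of depth $h+1+l$ inside $\{x:\ x\wedge z_i=h\}$. There are $(K-1)K^l\ge M/(2i)$ of them. All the needles of all the pairs are disjoint from each other and from the plateaus.

For a needle $w$ of $(i,h)$, pick $z_w\in w$. Set $f_w(x)=i\gamma-\eps_{x\wedge z_w}$ on $w$ and $f_w=g$ elsewhere. Then $f_w^\star=i\gamma=\eps_h/2$, and all gaps are at most $\nu$. We check Definition~\ref{def:G} along the branch of $z_w$.

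\paragraph{Depths $t<h$}
A point outside $U$ with gap at most $4\eps_t$ has $\tau^{x\wedge z}\le8\rho^t$, and so $x\wedge z\ge(1-2\zeta)t-\ell$. The cell $U$ meets one cell of depth $t$ if $t<h_0$, and at most $K^{2s}\le K^{2\zeta t}$ cells otherwise. Hence $N_t\le2K^{\ell+2\zeta t}$.

If $t<h_0$, then $g\ge-\frac\nu2\tau^{t+1}\ge-\eps_{t+1}/2$ on $v_{t+1}$. Also $f_w^\star\le\eps_{t+1}/2$, and the gap on $w$ is at most $\eps_h$. Therefore $\kappa_{t+1}=1$. If $h_0\le t<h$, then $v_{t+1}$ contains $Q_i$, where the gap is $\eps_h\le\eps_{t+1}$. Therefore $\kappa_{t+1}\ge K^{-2s}\ge K^{-2\zeta t}$. In both cases,
\[
N_t/\kappa_{t+1}\le2K^{\ell+4\zeta t}\le C\beta^t.
\]

\paragraph{Depths $t\ge h$}
A point of gap at most $4\eps_t\le8i\gamma$ lies in $w$ or in a plateau $Q_{i'}$ with $i'\le7i$. Those in $w$ meet at most $K^\ell$ cells of depth $t$. The gap on a plateau exceeds $\eps_h/2$, so plateaus contribute only if $t-h<\ell$, and then each meets at most $K^\ell$ cells. Hence $N_t\le8iK^\ell$.

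Every point of $w\cap v_{t+1}$ has gap at most $\eps_{t+1}$, so $\kappa_{t+1}\ge K^{-l}\ge i/M$. It follows that
\[
N_t/\kappa_{t+1}\le8K^\ell M\le C\beta^t.
\]
We have shown that $f_w\in\cG(\nu,\rho,C,d)$.

\paragraph{Conclusion}
For large $h_0$, the number of needles is at least $\frac12Ms\log I\ge c'h_0^2\beta_0^{h_0}$, with a constant $c'>0$. Take the least $h_0$ for which the last quantity is at least $2(n+1)$. Then $M=O(n/\log^2n)$. By Lemma~\ref{lem:needle}, on some $f_w$ the recommendation misses $w$ with probability at least $1/2$. In that event, $r_n\ge\eps_h/2=\frac\nu2M^{-1/d}$. By \eqref{eq:box}, $d$ stays in a compact subset of $(0,\infty)$, and the claim follows.\qed

\section{Proof of Theorem~\ref{th:lower}(c)}\label{app:zero}

We use a random function. At each step of the descent, one cell is either empty or better than the default choice, and even a better cell looks empty at a queried point with probability at least $1/2$.

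\paragraph{Construction}
Write $\rho=\rho_0$, and fix an integer $p\ge2$ with $\theta\triangleq\rho^p\le1/3$. We require $C\ge4K^{5p}$. To each binary word $u$ we assign a cell $[u]$ of depth $p|u|$. The empty word receives $\cX$, and $[u0]$, $[u1]$, $Q_u$ are three distinct descendants of $[u]$, located $p$ levels below it. The cells $Q_u$ are pairwise disjoint.

Draw independent fair bits $\omega_u$, one per word. A word $u$ is \emph{alive} if $\omega_{u_{<j}}=1$ for every $j$ with $u_j=1$, where $u_{<j}$ is the prefix of length $j-1$. Define the infinite word $y$ by $y_j=\omega_{y_{<j}}$. Its letters are independent fair bits and its prefixes are alive.

Split each $Q_u$ into its descendants $|u|+6$ levels below. Declare each of them \emph{visible} with probability $1/2$, independently of everything else. For a finite or infinite word, let $\phi(u)=\nu\sum_j(1+u_j)\theta^j$, where $j$ runs over its positions, starting from $1$. Set $f=\phi(u)$ on the visible part of $Q_u$ if $u$ is alive, and $f=0$ everywhere else.

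\paragraph{Membership in the class}
Let $E$ be the event that at least a quarter of every $Q_u$ is visible. By Hoeffding's inequality, $\Prob(E^c)\le\sum_{k\ge0}2^k\exp(-8\cdot2^k)<1/100$.

For all $k\ge0$, we have
\begin{equation}\label{eq:prefix}
\nu\theta^{k+1}\le\phi(y)-\phi(y_{\le k})\le3\nu\theta^{k+1}\le\nu\theta^k.
\end{equation}
If an alive word $u$ first differs from $y$ at position $j$, then $u_j=0$ and $y_j=1$. Hence $\phi(y)-\phi(u)\ge\nu(\theta^j-\sum_{i>j}\theta^i)\ge\nu\theta^j/2$. On $E$, it follows that $f^\star=\phi(y)\le\nu$ and that, for all $k\ge1$,
\begin{equation}\label{eq:outside}
\text{every point outside $[y_{\le k}]$ has gap at least }\nu\theta^k/2.
\end{equation}

Consider, on $E$, the branch through the cells $[y_{\le k}]$. With $k=\lceil h/p\rceil$, the cell $v_h$ contains $Q_{y_{\le k}}$, whose depth is at most $h+2p$. By \eqref{eq:prefix}, $\kappa_h\ge K^{-2p}/4$. Next, take $k=\lfloor h/p\rfloor-2$. If $k\ge1$, then $\nu\theta^k/2>4\eps_h$, and \eqref{eq:outside} gives $N_h\le K^{3p}$. If $k\le0$, this bound is trivial. Thus $f\in\cG(\nu,\rho,C,0)$ on $E$.

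\paragraph{No algorithm follows $y$ for long}
Fix the internal randomness of the algorithm, and let $H=\lceil8n/\log_2n\rceil$. The possible values of $f$ form a countable set, so there are countably many transcripts. Fix a transcript whose recommendation lies in $[u]$, with $|u|=H$, and let $\Sigma$ be the event that it occurs.

Let $Z=\{j:\ u_j=0\}$. For $j\in Z$, let $t_j$ be the number of queries of this transcript in $[u_{<j}1]$. These cells are disjoint, so $\sum_{j\in Z}t_j\le n$. We claim that
\begin{equation}\label{eq:flip}
\Prob(\Sigma,\ y_{\le j}=u_{<j}1)\ge2^{-t_j}\,\Prob(\Sigma,\ y_{\le H}=u)\qquad\text{for all }j\in Z.
\end{equation}
We may assume that the right side is positive. Then all the answers in $[u_{<j}1]$ are $0$. Let $F_j$ be the event that $y_{<j}=u_{<j}$ and that $f$ agrees with the transcript at its queries outside $[u_{<j}1]$. This event depends neither on $\omega_{u_{<j}}$ nor on the visibility of the cells inside $[u_{<j}1]$.

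The event on the right of \eqref{eq:flip} implies $F_j$ and $\omega_{u_{<j}}=0$, so its probability is at most $\Prob(F_j)/2$. The event on the left occurs when $F_j$ holds, $\omega_{u_{<j}}=1$, and none of the $t_j$ queries is in a visible cell. Its probability is thus at least $2^{-t_j}\Prob(F_j)/2$. This proves \eqref{eq:flip}.

The events on the left of \eqref{eq:flip} are disjoint subsets of $\Sigma$. If $|Z|\ge H/4$, convexity gives
\[
\sum_{j\in Z}2^{-t_j}\ge|Z|\,2^{-n/|Z|}\ge\frac H{4\sqrt n},
\qquad\text{and so}\qquad
\Prob(\Sigma,\ y_{\le H}=u)\le\frac{4\sqrt n}H\,\Prob(\Sigma).
\]
The word $y_{\le H}$ has fewer than $H/4$ zeros with probability at most $e^{-H/8}$. Summing over transcripts and averaging over the internal randomness, we get
\[
\Prob\big(x(n)\in[y_{\le H}]\big)\le4\sqrt n/H+e^{-H/8}.
\]
The right side tends to zero. For large $n$, some realization of $f$ in $E$ therefore has $x(n)\notin[y_{\le H}]$ with probability at least $1/2$. By \eqref{eq:outside}, the regret is then at least $\nu\theta^H/2=e^{-O(n/\log n)}$.\qed

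\section{Proofs of Theorem~\ref{th:noise} and Corollary~\ref{cor:noise}}\label{app:noise}

\begin{proof}[Proof of Theorem~\ref{th:noise}]
Let $\eta_j=b\min\{1,\sqrt{2\log(2n/\delta)/j}\}$. The algorithm forms at most $n$ averages. Each uses fresh evaluations, whose point and number are fixed beforehand. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta$, every average of $j$ evaluations is within $\eta_j$ of the true value.

Appendix~\ref{app:upper} provides, for the budget $n_m$, a depth $H$ such that $\eps_H\le R(n_m)$ and such that the event of Lemma~\ref{lem:track} has probability at least $1-p(n_m)$. On both events, the output of run $m$ has gap at most $R(n_m)+3\eta_m$. Cross-validation adds at most $2\eta_q\le2\eta_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $\eps=(L^k/n)^{1/(d+2)}$, and let $m$ be the largest power of two below $cL/\eps^2$, for a small constant $c>0$. For large $n$, we have $2\le m\le q$ and $n_m\ge c'\eps^{-d}L^{k-2}/c$, where $c'>0$ is absolute. We use Theorems~\ref{th:noise} and~\ref{th:G} with $\delta/2$ in place of $\delta$. The noise term is $O(\eps)$.

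If $d>0$, then $R(n_m)=O((L^{k-2}/n_m)^{1/d})=O(\eps)$. If $d=0$, then $R(n_m)=e^{-\Omega(L^2/\log L)}$ on $\cG$ and $R(n_m)=e^{-\Omega(L/c)}$ on $\cF$. Both are $O(\eps)$ when $c$ is small enough. In every case, $p(n_m)\le\delta/2$ for large $n$.
\end{proof}

\section{Dimensions of the examples}\label{app:examples}

Implicit constants in this appendix do not depend on the depth.

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Let $t>0$ be a median of the $1/\alpha_i$, which minimizes the sum in the statement. Let $\rho=2^{-1/t}$ and let $\nu$ bound the gaps. A cube of depth $h$ then has side $2^{-h}\asymp\eps_h^t$.

For large $h$, $\Phi$ maps the points of gap at most $4\eps_h$ into a box with sides $O(\eps_h^{1/\alpha_i})$. Cover this box by cubes of side $2^{-h}$. The preimage of each meets $O(1)$ cells. Therefore
\[
N_h=O\Big(\eps_h^{-\sum_i(t-1/\alpha_i)_+}\Big),
\]
and a larger constant covers the finitely many remaining depths.

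Let $V_h$ be the sup-norm ball of radius $2^{-h-2}$ around $x^\star$. For a small constant $c$, it contains the preimage of $\prod_i[0,c\,\eps_h^{\max\{t,1/\alpha_i\}}]$, on which the gap is at most $\eps_h$. The ball meets at most $2^D$ cubes of depth $h$, and they all touch each other. Let $v_h$ be the one that contains the largest share of this preimage. Bi-Lipschitz maps preserve volume up to constants, so
\[
\kappa_h=\Omega\Big(\eps_h^{\sum_i(1/\alpha_i-t)_+}\Big).
\]
The cube of depth $h$ that contains $v_{h+1}$ meets $V_h$, so it equals or touches $v_h$. Thus $(v_h)$ is a branch of the neighbor hierarchy, and $N_h/\kappa_{h+1}=O(\rho^{-dh})$.

Now suppose that $f\in\cF(\nu,\rho,C,d')$, and write $\rho=2^{-1/t'}$. For large $h$, the image under $\Phi$ of the cube containing $x^\star$ contains a ball of radius $\Omega(2^{-h})$. This cube thus has a point of gap $\Omega(2^{-h\min_j\alpha_j})$, and Assumption~\ref{as:smooth} forces $t'\ge\max_j1/\alpha_j$. The points of gap at most $3\eps_h$ have volume $\Omega(\eps_h^{\sum_i1/\alpha_i})$, while a cube has volume $\Theta(\eps_h^{t'D})$. Hence $d'\ge\sum_i(t'-1/\alpha_i)$, which proves the claim.
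\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sine}]
The gap $-S$ lies between $u^{\alpha'}$ and $u^{\alpha'}+(1-\sigma(u))u^\alpha$, and it is at most $1$. For $r\in(0,1]$, the interval $[r/8,r/2]$ contains a point $u_0$ with $\sigma(u_0)=1$. For $|u-u_0|\le r/16$, we have $1-\sigma(u)=O((u-u_0)^2/r^2)$. Consequently,
\begin{equation}\label{eq:sine}
\mathrm{Leb}\{u\le r:\ -S\le2r^{\alpha'}\}=\Omega\big(r^{1+(\alpha'-\alpha)/2}\big).
\end{equation}
Take $\nu=2$, $\rho=2^{-\alpha'}$, and, for $h\ge1$, let $v_h$ be the cell with left endpoint $1/2$. The bound $-S\ge u^{\alpha'}$ gives $N_h=O(1)$. Equation \eqref{eq:sine} with $r=2^{-h}$ gives $\kappa_h=\Omega(\rho^{d_Sh})$. So $d_S$ is a search dimension.

Now suppose that $S\in\cF(\nu,\rho,C,d')$. The cell of depth $h$ containing $1/2$ has a point with $\sigma(u)=0$ and $u=\Omega(2^{-h})$. Assumption~\ref{as:smooth} therefore forces $\rho\ge2^{-\alpha}$. By \eqref{eq:sine}, $N_h=\Omega(2^h\eps_h^{1/\alpha'+d_S})$. Hence
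\[
d'\ge\frac{\log2}{\log(1/\rho)}-\frac1{\alpha'}-d_S\ge\frac1\alpha-\frac1{\alpha'}-d_S.\qedhere
\]
\end{proof}

\end{document}
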